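# Random reshuffling nearly attains the optimal gradient complexity of similar finite sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $\mu$-strongly convex average of $n$ convex $L$-smooth functions whose Hessians differ by at most $\delta$. Beznosikov and Takáč showed that a shuffled version of SARAH minimizes it with $\mathcal O([nL/\mu+n^2\delta/\mu]\log\frac1\varepsilon)$ gradient calls. We give a method that needs

$$\Big[n+\sqrt{n\delta/\mu}+\sqrt{L/\mu}\,\Big]\log\tfrac1\varepsilon$$

calls, up to a factor $n^{o(1)}\log(2+\delta/\mu)$. It reads the terms only in randomly reshuffled order and stores $\mathcal O(\log\log n)$ vectors. Up to the same factor, no linear-span method can do better, even with free access to the terms. The bound is independent of the dimension, and to our knowledge it is new for independent sampling as well.

## 1 Introduction

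We study the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{P(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\}.\tag{1}$$

The terms $f_i$ are convex and $L$-smooth, their pairwise differences are $\delta$-smooth, and $P$ is $\mu$-strongly convex. If each term is the loss on a large batch from a common source, then $\delta\ll L$.

Under **random reshuffling (RR)**, time is divided into epochs. Each epoch *visits* the $n$ terms in a fresh, uniformly random order. A method may evaluate gradients only of the term being visited. We count all gradient calls and charge at least one call for every visit, so waiting for a chosen term is not free. Under **shuffle-once (SO)** one random order is reused, and under **incremental gradient (IG)** the order is fixed.

Beznosikov and Takáč [1] analysed variance reduction with shuffling on this class. Their guarantee is the same for all three orders, and it is never better than that of gradient descent. We ask how many gradient calls the class requires, and whether a reshuffled method can reach that number.

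### 1.1 Brief Literature Review

**Variance reduction.** With independent sampling, SVRG [2] and SARAH [3] need $\mathcal O(n+L/\mu)$ calls to halve the error. Katyusha [4] needs $\mathcal O(n+\sqrt{nL/\mu})$, which is optimal up to logarithms in the absence of similarity [5].

**Shuffling.** The published bounds for shuffled variance reduction on general smooth terms are of order $nL/\mu$ or worse [1, 6, 7, 8], apart from special regimes. A recent overview [9, §3.6] records this gap to independent sampling. Better rates without replacement are known for least squares [10].

**Similarity.** DANE [11] uses a single term as a model of $P$. The sliding method of Kovalev et al. [12] needs $\mathcal O(n\sqrt{\delta/\mu}+\sqrt{L/\mu})$ calls per halving. With independent sampling, Catalyzed SVRP [13] and AccSVRS [14] need $\tilde{\mathcal O}(n+n^{3/4}\sqrt{\delta/\mu})$ steps, each of which solves a proximal subproblem. The exponent $3/4$ is optimal under *average* similarity, and [14] leaves the case of uniform similarity to future work. Bregman versions of SVRG and SAGA [15] require extra regularity of the reference function.

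**Table 1.** Gradient calls for (1), without the factor $\log\frac1\varepsilon$. The factor $\chi=n^{o(1)}\ln(2+\frac{\delta}{n\mu})$ is defined in Theorem 1.

| Order | Method | No full gradient? | Memory | Complexity |
|---|---|---|---|---|
| Independent | Katyusha [4] | no | $d$ | $n+\sqrt{nL/\mu}$ |
| Independent | AccSVRS [14] | no | $d$ | $n+n^{3/4}\sqrt{\delta/\mu}$ proximal steps |
| Any | Sliding [12] | no | $d$ | $n\sqrt{\delta/\mu}+\sqrt{L/\mu}$ |
| Shuffled | Prox-DFinito [7] | yes | $nd$ | $nL/\mu$ |
| Shuffled | Medyakov et al. [8] | yes | $d$ | $nL/\mu$ |
| Shuffled | Shuffled-SARAH [1] | yes | $d$ | $nL/\mu+n^2\delta/\mu$ |
| RR | **Theorem 1** | no | $d\log\log n$ | $\chi\,[n+\sqrt{n\delta/\mu}+\sqrt{L/\mu}]$ |
| Any | Lower bound, Theorem 2 | | | $n/\log n+\sqrt{n\delta/\mu}+\sqrt{L/\mu}$ |

### 1.2 Contribution

We determine the gradient complexity of the class of [1] up to the factor $\chi$, and we attain it under RR. In the resulting bound, $L$ is no longer multiplied by a fixed power of $n$.

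For example, let $\delta/\mu=n^2$ and $L/\mu=n^3$. The bound of [1] is $n^4$, those of [4] and [12] are $n^2$, and [14] uses $n^{7/4}$ proximal steps. Our method uses $n^{3/2+o(1)}$ gradient calls.

Reducing the number of visits alone would not give this result. A local proximal step costs about $\sqrt{L/\delta}$ calls, so one such step at each of $\sqrt{n\delta/\mu}$ visits leads back to $\sqrt{nL/\mu}$. Our method solves only about $\sqrt{\delta/\mu}$ local problems per halving.

The method is a complexity result with large constants, and we report no experiments. Unlike Shuffled-SARAH, it computes full gradients in some epochs. Their cost is included in all bounds.

## 2 Holdout-SARAH

### 2.1 Optimizing the Unread Half of an Epoch

**An intuition.** The method rests on three ideas.

First, gradients drawn without replacement are biased for $P$, because the current point depends on the terms already read. We therefore change the target. Let $U$ be the last $\lfloor n/2\rfloor$ indices of the epoch, which we call the *hold-out*. Given the past, the next term has the same distribution as a term of $U$. So the beginning of the epoch can be used to minimize the average over $U$, without ever reading $U$.

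Second, making the gradient error small in Euclidean norm on a $\lambda$-strongly convex problem takes a batch of size about $(\delta/\lambda)^2$. We only need the error to have a small inner product with directions inside a level set. For convex terms, a batch of size about $\delta/\lambda$ achieves this (Lemma 4). Such batches are cheap enough to be used in nested accelerated loops.

Third, the hold-out minimizer is close to the true minimizer, but its objective value may be poor. A second recursion turns a small distance into a small objective gap.

**Building the gradient estimate.** A triple $(y,v,\nu)$ with $y,v\in\mathbb R^d$ and $\nu\ge0$ defines the models

$$G_i(w)=f_i(w)-f_i(y)+\langle v-\nabla f_i(y),w-y\rangle+\frac\nu2\|w-y\|^2,\qquad G_A=\frac1{|A|}\sum_{i\in A}G_i .\tag{2}$$

We say that $Q$ is an *objective of weight $\nu$* if $Q-P-\frac\nu2\|\cdot\|^2$ is affine. In that case $Q-Q(y)=G_{[n]}$ for the triple $(y,\nabla Q(y),\nu)$.

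Given a batch $B$, we estimate the gradient of $G_U+\frac\Lambda2\|\cdot-z\|^2$ at $x$ by

$$v^+=v+\frac1{|B|}\sum_{i\in B}\big[\nabla f_i(x)-\nabla f_i(y)\big]+\nu(x-y)+\Lambda(x-z).\tag{3}$$

This is the SARAH update [3], applied from one level of the recursion to the next, as in nested variance reduction [16].

**The Algorithm.** Let $\mu\le\delta\le L$. The absolute constants $c_0$ and $c_1$ come from Lemmas 4 and 5. Put

$$\ell=\ln(16n),\qquad \omega=\exp(c_1\ln^2\ell),\qquad b(\theta,\lambda)=\Big\lceil c_0\theta^{-3}\big(1+\tfrac\delta\lambda\big)\ln\big(2+\tfrac\delta\lambda\big)\Big\rceil,$$

$$\lambda_0=\min\Big\{6\delta,\ \max\Big\{\mu,\frac{6\omega\delta}n\Big\}\Big\},\qquad \lambda_{j+1}=\min\big\{6\delta,\ 2\lambda_j(\lambda_j/\lambda_0)^{1/40}\big\}.\tag{4}$$

Let $J$ be the first index with $\lambda_J=6\delta$, and let $C_j=\lambda_{j+1}/\lambda_j$.

The first two procedures are standard. `Local` is a DANE step solved approximately [11, 12]. `Accel` is an inexact accelerated proximal point method of Catalyst type [17, 18].

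> **Local**$(y,v,\nu)$. Let $i$ be the term being visited. Run $\lceil\sqrt{8(L+\nu+\delta)/\delta}\,\rceil$ steps of the accelerated gradient method [19] on $G_i+\frac\delta2\|\cdot-y\|^2$, starting at $y$. Return the last iterate.

> **Accel**$(y,\lambda,\Lambda,\rho,\mathrm{Step})$.
> 1. Set $\tau=\sqrt{\lambda/\Lambda}$, $K=\lceil6/(\tau\rho)\rceil$, $r=\lceil\log_{4/3}(96K^2)\rceil$, $\theta=1/(1344K^2)$ and $x_0=u_0=y$.
> 2. For $k=0,\dots,K-1$:
>    - set $z_k=(1-\tau)x_k+\tau u_k$;
>    - obtain $x_{k+1}$ from $x_k$ by $r$ repetitions of $x\leftarrow\mathrm{Step}(x,z_k)$;
>    - set $u_{k+1}=(x_{k+1}-(1-\tau)x_k)/\tau$.
> 3. Return $\frac1K\sum_{k<K}x_k$.

The next procedure minimizes the hold-out model within a single epoch.

> **Inner**$_j(y,v,\nu,\rho)$.
> 1. If $j=J$, go to the next visit and return Local$(y,v,\nu)$.
> 2. Otherwise return Accel$(y,\lambda_j,\lambda_{j+1},\rho,\mathrm{Step})$. With $\theta$ taken from this call of Accel, Step$(x,z)$ does the following:
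>    - it takes the next $b(\theta/2,\lambda_j)$ visits as the batch $B$;
>    - it computes $v^+$ by (3) with $\Lambda=\lambda_{j+1}$;
>    - it returns Inner$_{j+1}(x,v^+,\nu+\lambda_{j+1},\frac12)$.

The remaining procedures act on an objective $Q$ of weight $\nu$ and use whole epochs.

> **Locate**$_j(Q,y)$, for $j<J$. Compute $\nabla Q(y)$ in one epoch. At the start of the next epoch run Inner$_j(y,\nabla Q(y),\nu,1/(64C_j^2))$. Let the rest of that epoch pass and return the result.

> **Repair**$_j(Q,x)$.
> 1. If $j=J$, compute $\nabla Q(x)$ in one epoch. At its last visit run Local$(x,\nabla Q(x),\nu)$ and return the result.
> 2. Otherwise set $Q'=Q+\frac{\lambda_j}2\|\cdot-x\|^2$, $y=\mathrm{Repair}_{j+1}(Q',x)$ and $\tilde x=\mathrm{Locate}_j(Q',y)$. Return $\mathrm{Repair}_{j+1}(Q',\tilde x)$.

> **Halve**$(Q,y)$. If $J=0$, return $\mathrm{Repair}_0(Q,y)$. Otherwise return $\mathrm{Repair}_1(Q,\mathrm{Locate}_0(Q,y))$.

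> **Algorithm 1: Holdout-SARAH.** Choose $w_0$. For $s=0,1,\dots$ set $w_{s+1}=\mathrm{Accel}(w_s,\mu,\lambda_0,\frac12,\mathrm{Step})$, where $\mathrm{Step}(x,z)=\mathrm{Halve}(P+\frac{\lambda_0}2\|\cdot-z\|^2,\,x)$.

## 3 Theoretical Analysis

The norm is Euclidean. A function, convex or not, is called $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1.** Problem (1) has the following properties.

(i) Each $f_i$ is convex and $L$-smooth.

(ii) $P$ is $\mu$-strongly convex, with minimizer $w^*$ and minimum $P^*$.

(iii) Each difference $f_i-f_j$ is $\delta$-smooth.

Item (iii) follows from the condition $\|\nabla^2f_i-\nabla^2P\|\le\delta/2$ used in [1]. It always holds with $\delta=L$, and raising $\delta$ to $\mu$ changes our upper bound by at most a constant factor. We therefore take $\mu\le\delta\le L$.

**Theorem 1.** *Let Assumption 1 hold and run Algorithm 1 under RR. Then*

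$$\mathbb E[P(w_{s+1})-P^*]\le\tfrac12\,\mathbb E[P(w_s)-P^*].$$

*Each iteration takes at most $\chi\,[1+\sqrt{\delta/(n\mu)}]$ epochs and at most $\chi\,[n+\sqrt{n\delta/\mu}+\sqrt{L/\mu}]$ gradient calls, where*

$$\chi=\exp\big(\mathcal O((\ln\ln 16n)^2)\big)\cdot\ln\Big(2+\frac{\delta}{n\mu}\Big).$$

*The algorithm stores $\mathcal O(\ln\ln16n)$ vectors.*

**Corollary 1.** *For $\varepsilon\le\frac12$, Algorithm 1 finds a point $w$ with*

$$\mathbb E[P(w)-P^*]\le\varepsilon\,[P(w_0)-P^*]\tag{5}$$

*after $\mathcal O\big(\chi\,[n+\sqrt{n\delta/\mu}+\sqrt{L/\mu}]\log\frac1\varepsilon\big)$ gradient calls.*

A *linear-span method* starts at $w_0=0$ and keeps its queries and its output in the span of the gradients it has received. Algorithm 1 started at $0$ is such a method. The following lower bounds use known constructions [5, 20, 21, 22].

**Theorem 2.** *Let $n\ge2$, $\mu\le\delta\le L$, $L\ge2\mu$ and $\varepsilon\le(\mu/2L)^2$. Suppose that a linear-span method achieves (5) on every problem satisfying Assumption 1, in every dimension.*

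(i) *However it selects the terms, its worst-case number of calls is*

$$\Omega\Big(\Big[\frac n{\log n}+\sqrt{\frac{n\delta}\mu}+\sqrt{\frac L\mu}\,\Big]\log\frac1\varepsilon\Big).$$

(ii) *Under IG with $n$ even, it needs $\Omega(\sqrt{\delta/\mu}\,\log\frac1\varepsilon)$ epochs.*

**Comparing RR, SO and IG.** The authors of [1] ask whether the order matters for variance reduction. For $\delta\ge n\mu$, Theorems 1 and 2(ii) show that RR needs fewer epochs than any linear-span method under IG, by a factor $\Omega(\sqrt n/\chi)$. Our proof uses fresh permutations and gives no result for SO.

**The regime $\delta\le L/n$.** In [1] the batch size is chosen so that $\delta\approx L/n$, which gives $nL/\mu$ calls per halving. In this regime Theorem 1 gives $\mathcal O(\chi\,[n+\sqrt{L/\mu}])$. Up to $\chi$, the whole sum then costs as much as one pass plus the minimization of a single term.

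## A Missing proofs for Section 3

The models (2) are $\nu$-strongly convex, and they all have the same value and gradient at $y$. Every difference $G_A-G_{A'}$ is $\delta$-smooth. We often use that a $\lambda$-strongly convex function $F$ satisfies

$$\lambda\|w-w'\|^2\le4\,[F(w)+F(w')-2\min F].\tag{6}$$

All loop lengths are deterministic, so every expectation below is a finite average.

### A.1 The two standard procedures

**Lemma 1.** *The output $x'$ of* Local$(y,v,\nu)$ *satisfies $G_A(x')\le G_A(w)+\frac32\delta\|w-y\|^2$ for all $w$ and all nonempty $A\subseteq[n]$. If $\nu\ge6\delta$, then $G_A(x')-\min G_A\le\frac12[G_A(y)-\min G_A]$.*

**Proof.** The function $M=G_i+\frac\delta2\|\cdot-y\|^2$ is $\delta$-strongly convex and $(L+\nu+\delta)$-smooth. It satisfies $G_A\le M\le G_A+\delta\|\cdot-y\|^2$. Let $p$ be its minimizer.

By [19, Theorem 4.4], $k$ accelerated steps leave an error of at most $2(L+\nu+\delta)\|y-p\|^2/(k+1)^2$. For our $k$ this is at most $\frac\delta4\|y-p\|^2$. Hence

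$$M(x')\le M(p)+\tfrac\delta2\|w-p\|^2+\tfrac\delta2\|w-y\|^2\le M(w)+\tfrac\delta2\|w-y\|^2 .$$

This gives the first claim. For the second, take $w=\arg\min G_A$ and use strong convexity. $\square$

In the next lemma $G$ may be random and correlated with the iterates.

**Lemma 2.** *Let $G$ be $\lambda$-strongly convex, $\Gamma=G-\min G$ and $\Lambda\ge\lambda$. Let $p_z$ minimize $H_z=G+\frac\Lambda2\|\cdot-z\|^2$. Suppose that every call $x^+=\mathrm{Step}(x,z)$ in* Accel$(y,\lambda,\Lambda,\rho,\mathrm{Step})$ *satisfies*

$$\mathbb E[H_z(x^+)-H_z(p_z)]\le\tfrac12\mathbb E[H_z(x)-H_z(p_z)]+\theta\,\mathbb E[\Gamma(x)+\Gamma(x^+)+\Gamma(p_z)+\Gamma(y)].\tag{7}$$

*Then the output $\bar x$ satisfies $\mathbb E\Gamma(\bar x)\le\rho\,\mathbb E\Gamma(y)$.*

**Proof.** Let $w_G=\arg\min G$ and $a=1/(4K)$, so that $\theta=a^2/84$. Define

$$g_k=\Gamma(x_k),\qquad d_k=\tfrac\lambda2\|u_k-w_G\|^2,\qquad \Phi_k=\mathbb E[g_k+d_k+\Gamma(y)].$$

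Fix $k$ and write $H=H_{z_k}$, $p=p_{z_k}$. We have

$$0\le H(p)-\min G\le H(x_k)-\min G=g_k+\tfrac\lambda2\|x_k-u_k\|^2\le3(g_k+d_k).$$

In particular, $\Gamma\le H-H(p)+3(g_k+d_k)$ everywhere.

Let $h$ and $h^+$ be the expected gaps of $H$ before and after one Step. By (7), $h^+\le h/2+\theta(h+h^++9\Phi_k)$. Since $\theta\le1/7$, this gives $h^+\le\frac34h+\frac{21}2\theta\Phi_k$. Therefore $\epsilon_k:=H(x_{k+1})-H(p)$ satisfies

$$\mathbb E\epsilon_k\le\big(3(3/4)^r+42\theta\big)\Phi_k\le a^2\Phi_k .$$

Next, $\frac\Lambda2\|x_{k+1}-p\|^2\le\epsilon_k$, and $\|w-p\|^2\ge(1-a)\|w-x_{k+1}\|^2-(\frac1a-1)\|x_{k+1}-p\|^2$. So for every $w$,

$$H(w)\ge H(p)+\tfrac\Lambda2\|w-p\|^2\ge G(x_{k+1})+(1-a)\tfrac\Lambda2\|w-x_{k+1}\|^2-\epsilon_k/a .$$

Take $w=(1-\tau)x_k+\tau w_G$. Then $w-z_k=\tau(w_G-u_k)$ and $w-x_{k+1}=\tau(w_G-u_{k+1})$. Convexity of $G$ gives

$$g_{k+1}+(1-a)d_{k+1}\le(1-\tau)g_k+d_k+\epsilon_k/a .$$

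Taking expectations, we obtain $(1-a)\Phi_{k+1}\le(1+a)\Phi_k-\tau\mathbb Eg_k$. Multiply by $(1-a)^k(1+a)^{-k-1}$, which is at least $1-2Ka=\frac12$, and sum over $k<K$. This yields

$$\tau\sum_{k<K}\mathbb Eg_k\le2\Phi_0\le6\,\mathbb E\Gamma(y).$$

Convexity and $K\ge6/(\tau\rho)$ finish the proof. $\square$

### A.2 Sampling error on level sets

For a function $F$, a point $a$ and a number $s>0$, define

$$F^{a,s}(w)=s\Big[F\Big(a+\frac{w-a}s\Big)-F(a)\Big],\qquad \Delta_F(w,w')=F(w)+F(w')-2F\Big(\frac{w+w'}2\Big).$$

Both are linear in $F$. If $F$ is convex, then $\Delta_F\ge0$, and the perspective $F^{a,s}(w)$ is jointly convex in $(s,w)$ and nonincreasing in $s$.

Fix integers $q\ge3$ and $S\ge2$. Put $\sigma=1/q$, $\mathcal S=\{1,1+\sigma,\dots,S\}$ and $N_F^a=F^{a,1}-F^{a,S}$. The following lemma compares a convex function along two rays from $a$.

**Lemma 3.** *Let $F$ be convex and $\Sigma=\sum_{s\in\mathcal S}\Delta_{F^{a,s}}(w,w')$. Then*

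$$N_F^a(w)\ge F^{a,2}(w')-F^{a,S}(w')-\Sigma,\tag{8}$$

$$|N_F^a(w)-N_F^a(w')|\le3\sigma\,[F^{a,2/3}(w')-F^{a,1}(w')]+\Sigma.\tag{9}$$

**Proof.** We drop the superscript $a$. Joint convexity gives $F^{s+\sigma}(w)+F^{s-\sigma}(w')\ge2F^s(\frac{w+w'}2)$. Equivalently,

$$F^s(w)-F^{s+\sigma}(w)\le F^{s-\sigma}(w')-F^s(w')+\Delta_{F^s}(w,w').$$

Sum this over $s\in\mathcal S\setminus\{S\}$. Then exchange $w$ and $w'$ and sum over $s\in\mathcal S\setminus\{1\}$. Since $F^{S+\sigma}\le F^S\le F^{S-\sigma}$, the two sums give

$$F^{1+\sigma}(w')-F^S(w')-\Sigma\le N_F(w)\le F^{1-\sigma}(w')-F^S(w')+\Sigma .$$

Inequality (8) follows from $F^{1+\sigma}\ge F^2$. Inequality (9) follows from convexity in $s$, which gives $F^1-F^{1+\sigma}\le F^{1-\sigma}-F^1\le3\sigma(F^{2/3}-F^1)$. $\square$

The next lemma is the main estimate. Its proof follows the regularized leader argument of online learning [23], with a potential used only in the analysis, as in [24]. Here the potential is built from perspectives of the objective itself.

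**Lemma 4.** *There is an absolute constant $c_0$ with the following property. Fix a triple $(y,v,\nu)$ with $\nu\ge\lambda>0$, a point $x$, a set $A\subseteq[n]$ and $\theta\in(0,1]$. Let $b(\theta,\lambda)\le b\le m$ and $m+2b\le|A|$. Order $A$ uniformly at random, and let $B$ be its first $b$ and $U$ its last $m$ elements. Put $\Gamma=G_U-\min G_U$ and $e=\nabla G_B(x)-\nabla G_U(x)$. Then*

$$\mathbb E\sup_w\big\{|\langle e,w-x\rangle|-\theta\,\Gamma(w)\big\}\le\theta\,\mathbb E[\Gamma(x)+\Gamma(y)].$$

**Proof.** *Step 1: normalization and parameters.* Add one constant to all $G_i$ so that $\mathbb E\min G_U=0$. Then $G:=G_A=\mathbb EG_U$ is nonnegative, and

$$\gamma:=\mathbb E[\Gamma(x)+\Gamma(y)]=G(x)+G(y).$$

If $A'$ is a uniform random subset of $A$ of a fixed size at least $m$, then

$$\mathbb E\min G_{A'}\ge0.\tag{10}$$

Indeed, $G_{A'}$ is the average of $G_{U'}$ over the $m$-subsets $U'$ of $A'$, and the minimum is concave.

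Set

$$q=\lceil768/\theta\rceil,\quad \eta=\frac q{24},\quad S=\big\lceil2\sqrt{q\delta/\lambda}\,\big\rceil+1,\quad \beta=\delta\Big(4+\sum_{s\in\mathcal S}\frac1s\Big),\quad W=(1+q)|\mathcal S|.$$

We have $|\mathcal S|\le qS$ and $\beta\le\delta(5+q\ln S)$. So a large enough absolute $c_0$ ensures

$$b\ge WS,\qquad b\ge4(1+q)\beta/\lambda.\tag{11}$$

For a point $w$, write $\bar w=(y+w)/2$ and $\hat w=(x+y+\bar w)/3$. For $a\in\{x,y\}$ define

$$R_a=\sum_{s\in\mathcal S}G^{a,s}+\frac\beta2\|\cdot-a\|^2,\qquad R(w)=R_y(w)+\frac q2\big[R_x(\hat w)+R_y(\hat w)\big].$$

These functions are strongly convex.

We record two consequences of similarity. If $\psi$ is $\delta$-smooth, then $\psi^{a,s}$ is $(\delta/s)$-smooth, so $|\Delta_{\psi^{a,s}}(w,w')|\le\frac\delta{4s}\|w-w'\|^2$. Taking $\psi=G_i-G$ gives

$$\sum_{s\in\mathcal S}\Delta_{G_i^{a,s}}(w,w')+\delta\|w-w'\|^2\le\Delta_{R_a}(w,w').\tag{12}$$

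Also $\|\nabla\psi^{a,S}(w')-\nabla\psi(a)\|\le\delta\|w'-a\|/S$. With smoothness and Young's inequality this gives

$$\big|\psi^{a,S}(w)-\psi^{a,S}(w')-\langle\nabla\psi(a),w-w'\rangle\big|\le\frac{\delta\|w'-a\|^2}{2S^2}+\delta\|w-w'\|^2.\tag{13}$$

*Step 2: one pair of terms.* Fix $i,j\in A$ and points $w,w'$. Apply (8) to $G_i$ with $a=y$. Then apply (13) to $G_i-G$, whose gradient vanishes at $y$, and use (12). The result is

$$G_i(w)+\Delta_{R_y}(w,w')\ge2G_i(\bar w')-G_i(y)+G^{y,S}(w)-G^{y,S}(w')-\frac{\delta\|w'-y\|^2}{2S^2}.\tag{14}$$

Put $V_i=G_i(x)+G_i(y)+G_i(\bar w')-3G_i(\hat w')$. For $a\in\{x,y\}$, the point $a+\frac32(\hat w'-a)$ is the midpoint of the other two of $x,y,\bar w'$. Convexity therefore gives

$$3\,[G_i^{a,2/3}(\hat w')-G_i^{a,1}(\hat w')]\le V_i .$$

Now let $\psi=G_i-G_j$ and $\zeta=\nabla\psi(x)$. Recall that $\nabla\psi(y)=0$. The functions $\psi^{x,S}-\psi^{y,S}$ and $N^y_\psi-N^x_\psi$ differ by a constant, so they have the same increment from $\hat w'$ to $\hat w$. Estimate the first increment by (13). Estimate the second by (9), applied to $G_i$ and $G_j$ at both points $a$. Using (12), we get

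$$|\langle\zeta,\hat w-\hat w'\rangle|\le2\sigma(V_i+V_j)+\sum_{a\in\{x,y\}}\Big[2\Delta_{R_a}(\hat w,\hat w')+\frac{\delta\|\hat w'-a\|^2}{2S^2}\Big].\tag{15}$$

Fix a sign and put $h_{ij}(w)=G_i(w)\pm\eta\langle\zeta,w-x\rangle$. Let $D$ be the diameter of $\{x,y,\bar w'\}$. Then $\|w'-y\|\le2D$ and $\|\hat w'-a\|\le D$.

Since $w-w'=6(\hat w-\hat w')$, we multiply (15) by $6\eta=q/4$ and combine it with (14). Using $2+q/4\le q$, we obtain

$$h_{ij}(w)+\Delta_R(w,w')\ge G^{y,S}(w)-G^{y,S}(w')+Y_{ij}(w'),\tag{16}$$

where

$$Y_{ij}(w')=2G_i(\bar w')-G_i(y)-\frac{V_i+V_j}2\pm\eta\langle\zeta,w'-x\rangle-\frac{q\delta D^2}{S^2}.$$

The quantity $Y_{ij}(w')$ does not depend on $w$.

*Step 3: summing over pairs.* Let $j_1,\dots,j_b$ be the first $b$ elements of the order, and let $I=\{i_1,\dots,i_b\}\subseteq U$ be the last $b$. Let $\xi_k$ minimize $\Psi_k=R+\sum_{l\le k}h_{i_lj_l}$. Since $\xi_{k-1}$ minimizes $\Psi_{k-1}$ and each $h_{ij}$ is convex,

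$$\Psi_{k-1}(\xi_k)-\Psi_{k-1}(\xi_{k-1})\ge\Delta_{\Psi_{k-1}}(\xi_k,\xi_{k-1})\ge\Delta_R(\xi_k,\xi_{k-1}).$$

Together with (16), this gives

$$\min\Psi_k-\min\Psi_{k-1}\ge G^{y,S}(\xi_k)-G^{y,S}(\xi_{k-1})+Y_{i_kj_k}(\xi_{k-1}).\tag{17}$$

Condition on the first $k-1$ pairs, which determine $w'=\xi_{k-1}$. Each of $i_k,j_k$ is then uniform on the set $A_k$ of remaining indices, so $\zeta$ has mean zero. Let $F=G_{A_k}$. By (6) and $S^2\ge4q\delta/\lambda$,

$$q\delta D^2/S^2\le F(x)+F(y)+F(\bar w')-3\min F .$$

Hence the conditional mean of $Y_{i_kj_k}(w')$ is

$$F(\bar w')+3F(\hat w')-F(x)-2F(y)-\frac{q\delta D^2}{S^2}\ \ge\ 6\min F-2F(x)-3F(y).$$

By (10), the expectation of the right side is at least $-3\gamma$.

Since $G\ge0$, we have $G^{a,s}\ge-S\gamma$ for all $s\in\mathcal S$. The expression $R(\xi_0)-G^{y,S}(\xi_0)+G^{y,S}(\xi_b)$ consists of such terms with nonnegative weights of total $W$, plus nonnegative quadratics. Summing (17) and using (11) gives

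$$\mathbb E\min\Psi_b\ge-(WS+3b)\gamma\ge-4b\gamma.\tag{18}$$

*Step 4: removing the potential.* Now let $\psi=G-G_I$. For $s\ge1$, convexity of $G_I$ and smoothness of $\psi$ give

$$G^{a,s}(u)\le G_I(u)-G_I(a)+\|\nabla\psi(a)\|\,\|u-a\|+\frac\delta{2s}\|u-a\|^2 .$$

Put $t=\|w-y\|+\|x-y\|$, which bounds both $\|w-y\|$ and $\|\hat w-a\|$. We have $\nabla\psi(y)=0$ and $G_I(\hat w)\le\frac13G_I(x)+\frac12G_I(y)+\frac16G_I(w)$. With $W'=(1+q/6)|\mathcal S|\le b$, it follows that

$$R(w)\le W'G_I(w)-|\mathcal S|\Big[G_I(y)+\frac q6G_I(x)\Big]+W\|\nabla\psi(x)\|\,t+(1+q)\beta t^2 .$$

By (11) and Young's inequality, the last two terms sum to at most

$$b\lambda\|w-y\|^2+b\lambda\|x-y\|^2+\frac{W^2\|\nabla\psi(x)\|^2}{b\lambda}.$$

By (6), $\lambda\|x-y\|^2\le4\gamma$. The variance bound for sampling without replacement gives $\mathbb E\|\nabla\psi(x)\|^2\le\delta^2\|x-y\|^2/b$. So the last fraction has mean at most $4\gamma\delta^2/(S\lambda)^2\le\gamma\delta/\lambda\le b\gamma$. The means of $G_I(x)$ and $G_I(y)$ are nonnegative. Thus

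$$R(w)\le W'G_I(w)+b\lambda\|w-y\|^2+Z,$$

where $Z$ does not depend on $w$ and $\mathbb EZ\le5b\gamma$.

Substitute this into (18) and divide by $b$. With $\alpha=1+W'/b\le2$,

$$\mathbb E\min_w\big\{\alpha G_I(w)+\lambda\|w-y\|^2\pm\eta\langle\nabla G_I(x)-\nabla G_B(x),w-x\rangle\big\}\ge-9\gamma .$$

*Step 5: passing to the hold-out.* Given $B$ and $U$, the set $I$ is a uniform $b$-subset of $U$. By Jensen's inequality, the last bound remains true with $G_U$ in place of $G_I$.

Now use $\mathbb E\min G_U=0$, $\Gamma\ge0$ and $\lambda\|w-y\|^2\le4\Gamma(w)+4\Gamma(y)$. For both signs we obtain

$$\mathbb EX_\pm\le13\gamma,\qquad X_\pm:=\sup_w\{\pm\eta\langle e,w-x\rangle-6\Gamma(w)\}.$$

Taking $w=x$ shows that $X_\pm\ge-6\Gamma(x)$. Hence $\max\{X_+,X_-\}\le X_++X_-+6\Gamma(x)$, and the mean of the right side is at most $32\gamma$. Dividing by $\eta\ge32/\theta$ proves the lemma. $\square$

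### A.3 One epoch

**Lemma 5.** *There is an absolute constant $c_1$ with the following property. Start the recursion in (4) from any $\lambda_0\in[\delta/n,6\delta]$. Then $J=\mathcal O(\ln\ell)$. For $j<J$, a call of* Inner$_j$ *with $\rho=1/(64C_j^2)$ uses at most $\omega\delta/\lambda_0$ visits and at most $\omega\sqrt{\delta/\lambda_0}$ calls of* Local.

**Proof.** Until the cap $6\delta$ is reached, each step multiplies $\ln(\lambda_j/\lambda_0)+40\ln2$ by $41/40$. Since $\lambda_J/\lambda_0\le6n$, we get $J=\mathcal O(\ln\ell)$.

Below, $c$ denotes absolute constants. Consider Inner$_j$ with $\rho\in\{\frac12,1/(64C_j^2)\}$. It has $K\le7\sqrt{C_j}/\rho$ and $r\le c\ell$, and its batch size is at most $c\ell K^6\delta/\lambda_j$.

From $C_j\le2(\lambda_j/\lambda_0)^{1/40}$ we get $K^7\le cC_j^{35/2}\le c\sqrt{\lambda_j/\lambda_0}$. So the batches of this call use at most $c\ell^2\delta/\sqrt{\lambda_0\lambda_j}$ visits. In addition, it makes at most $c\ell\sqrt{C_j}/\rho$ calls of Inner$_{j+1}$, each with $\rho=\frac12$.

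Inner$_J$ uses one visit and one call of Local. By downward induction, Inner$_j$ with $\rho=\frac12$ uses at most

$$(c\ell^2)^{J-j}\frac{6\delta}{\sqrt{\lambda_0\lambda_j}}\ \text{ visits}\qquad\text{and}\qquad(c\ell)^{J-j}\sqrt{\frac{6\delta}{\lambda_j}}\ \text{ calls of Local}.$$

For $\rho=1/(64C_j^2)$, both bounds grow by a factor of at most $32C_j^2\le128\sqrt{\lambda_j/\lambda_0}$. Finally, $(c\ell^2)^{J+1}=\exp(\mathcal O(\ln^2\ell))$. $\square$

The value of $\lambda_0$ in (4) lies in $[\delta/n,6\delta]$. If $J\ge1$, then $\lambda_0\ge6\omega\delta/n$. So every call of Inner made by Locate ends within the first $n/6$ visits of its epoch.

For such an epoch, let $U$ be its last $m=\lfloor n/2\rfloor$ indices and let $\mathcal F_t$ be the history after $t$ visits. A batch of size $b$ that begins after $t$ visits has $t+b\le n/6$. Hence $b\le m$ and $m+2b\le n-t$. Lemma 4 therefore applies conditionally on $\mathcal F_t$, with $A$ the set of unread indices.

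**Lemma 6.** *Consider any call* Inner$_j(y,v,\nu,\rho)$ *inside* Locate, *with $\nu\ge\lambda_j$. Let $\Gamma=G_U-\min G_U$ for its triple. Its output $\bar x$ satisfies $\mathbb E\Gamma(\bar x)\le\rho\,\mathbb E\Gamma(y)$.*

**Proof.** We use downward induction on $j$. For $j=J$ we have $\rho=\frac12$, and Lemma 1 applies.

For $j<J$ it suffices to check (7) with $G=G_U$. Consider one Step, with $H=H_z$, $p=p_z$ and batch $B$. Put $e=\nabla G_B(x)-\nabla G_U(x)$. By (3), the hold-out model of the new triple is

$$G'_U(w)=H(w)-H(x)+\langle e,w-x\rangle .$$

Since $G'_U(x)=0$, the induction hypothesis gives $\mathbb EG'_U(x^+)\le\frac12\mathbb E\min G'_U\le\frac12\mathbb EG'_U(p)$. Rearranging,

$$\mathbb E[H(x^+)-H(p)]\le\tfrac12\mathbb E[H(x)-H(p)]+\mathbb E|\langle e,x^+-x\rangle|+\tfrac12\mathbb E|\langle e,p-x\rangle| .$$

The vectors $x,y,v$ are determined before $B$ is read. The points $x^+$ and $p$ are not, but the bound in Lemma 4 is uniform in $w$. For $w\in\{x^+,p\}$ it gives

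$$\mathbb E|\langle e,w-x\rangle|\le\tfrac\theta2\,\mathbb E[\Gamma(w)+\Gamma(x)+\Gamma(y)].$$

This proves (7), and Lemma 2 completes the induction. $\square$

In Lemmas 7 and 8, expectations are conditional on the history before the call. The epochs used by the call are independent of that history.

**Lemma 7.** *Let $Q$ have weight $\nu\ge\lambda_j$ and minimizer $p$. Then $\tilde x=\mathrm{Locate}_j(Q,y)$ satisfies*

$$\lambda_j\,\mathbb E\|\tilde x-p\|^2\le\frac{Q(y)-Q(p)}{4C_j^2}.$$

**Proof.** Use the triple $(y,\nabla Q(y),\nu)$, so that $G_{[n]}=Q-Q(y)$. Put $g=Q(y)-Q(p)$, $\rho=1/(64C_j^2)$ and $w_U=\arg\min G_U$. Since $\mathbb EG_U=G_{[n]}$, we have $\mathbb E\Gamma(y)=g+\mathbb E\Gamma(p)$.

Let $B$ be the first batch of the epoch. Its size is at least $b(\rho,\lambda_j)$, because $\theta/2\le\rho$. Since $\nabla G_{[n]}(p)=0$,

$$\mathbb E[\nabla G_B(p)\mid U]=-\frac m{n-m}\nabla G_U(p).$$

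Convexity gives $0\le\Gamma(p)\le\langle\nabla G_U(p),p-w_U\rangle$. Apply Lemma 4 with accuracy $\rho$, $x=p$ and $w=w_U$:

$$\mathbb E\Gamma(p)\le\mathbb E\langle\nabla G_U(p)-\nabla G_B(p),\,p-w_U\rangle\le\rho\,[g+2\mathbb E\Gamma(p)].$$

Thus $\mathbb E\Gamma(p)\le2\rho g$ and $\mathbb E\Gamma(y)\le2g$. Lemma 6 then gives $\mathbb E\Gamma(\tilde x)\le2\rho g$. By (6), $\lambda_j\mathbb E\|\tilde x-p\|^2\le16\rho g$, which is the claim. $\square$

### A.4 From distance to objective value

**Lemma 8.** *For every objective $Q$ of nonnegative weight and every $w$, the point $x'=\mathrm{Repair}_j(Q,x)$ satisfies $\mathbb EQ(x')\le Q(w)+\lambda_j\|w-x\|^2$.*

**Proof.** For $j=J$ this follows from Lemma 1 with $A=[n]$.

Let $j<J$ and let $p$ minimize $Q'$, which has weight at least $\lambda_j$. Apply the induction hypothesis, then Lemma 7, then the induction hypothesis again:

$$\mathbb E[Q'(x')-Q'(p)]\le\lambda_{j+1}\mathbb E\|\tilde x-p\|^2\le\frac{\mathbb E[Q'(y)-Q'(p)]}{4C_j}\le\frac{\lambda_j}4\|x-p\|^2 .$$

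Since $Q\le Q'$ and $Q'$ is $\lambda_j$-strongly convex,

$$\mathbb EQ(x')\le Q'(p)+\tfrac{\lambda_j}2\|w-p\|^2+\tfrac{\lambda_j}2\|w-x\|^2\le Q'(w)+\tfrac{\lambda_j}2\|w-x\|^2 .$$

The right side equals $Q(w)+\lambda_j\|w-x\|^2$. $\square$

**Proof of Theorem 1.** *Convergence.* Let $Q$ have weight $\lambda_0$ and minimizer $p$. If $J=0$, then Halve halves the gap of $Q$ by Lemma 1. If $J\ge1$, Lemmas 8 and 7 bound the expected gap after Halve$(Q,y)$ by

$$\lambda_1\mathbb E\|\mathrm{Locate}_0(Q,y)-p\|^2\le\frac{Q(y)-Q(p)}{4C_0}.$$

In both cases (7) holds for $G=P$, even without its last term. Since $\lambda_0\ge\mu$, Lemma 2 gives the stated contraction.

*Cost.* Along any chain of nested calls, each $\lambda_j$ is added to the weight at most once. So $\nu\le\sum_j\lambda_j\le18\delta$, and Local costs $\mathcal O(\sqrt{L/\delta})$ gradient calls.

One call of Halve contains at most $2^J$ calls of Locate and at most $2^J$ calls of Repair$_J$. Each of these takes at most two epochs. By Lemma 5, each costs $\mathcal O(n+\omega\sqrt{L/\lambda_0})$ gradient calls, including the charge for idle visits.

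One iteration of Algorithm 1 calls Halve $\mathcal O(\sqrt{\lambda_0/\mu}\,\ln(2\lambda_0/\mu))$ times. Its cost is therefore

$$\mathcal O\Big(2^J\ln\frac{2\lambda_0}\mu\Big)\cdot\Big[n\sqrt{\frac{\lambda_0}\mu}+\omega\sqrt{\frac L\mu}\,\Big],$$

and it takes $\mathcal O(2^J\ln(2\lambda_0/\mu)\sqrt{\lambda_0/\mu})$ epochs. Both stated bounds follow from $\lambda_0\le\mu+6\omega\delta/n$ and $J=\mathcal O(\ln\ell)$.

*Memory.* The call stack has depth $\mathcal O(J+1)$. Each procedure holds a constant number of vectors, since batches and averages are accumulated as running sums. $\square$

### A.5 Lower bounds

**Proof of Theorem 2.** By (5) and the bound on $\varepsilon$, the output satisfies

$$\mathbb E\|w-w^*\|^2\le\varepsilon\tfrac L\mu\|w^*\|^2\le\tfrac12\sqrt\varepsilon\,\|w^*\|^2.\tag{19}$$

For $u=(u_1,u_2,\dots)\in\ell_2$, with the convention $u_0=1$, put $h_\gamma(u)=\frac\gamma8\sum_{k\ge0}(u_k-u_{k+1})^2$. This function is convex and $\gamma$-smooth. The minimizer of $h_\gamma+\frac\mu2\|\cdot\|^2$ is

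$$u_k^*=e^{-\alpha(\gamma)k},\qquad \alpha(\gamma)=2\operatorname{arsinh}\sqrt{\mu/\gamma}\le2\sqrt{\mu/\gamma}.$$

Restrict the function to the first $N$ coordinates. As $N\to\infty$, the restricted minimizer converges to $u^*$. So for any given bound on $k$ we can choose $N$ such that every $u$ supported on the first $k$ coordinates satisfies

$$\|u-u^*\|^2\ge\tfrac12e^{-2\alpha(\gamma)k}\|u^*\|^2,\tag{20}$$

where $u^*$ now denotes the restricted minimizer.

(i) Suppose the method makes at most $T$ calls. First let every term equal $h_{L-\mu}+\frac\mu2\|\cdot\|^2$. Each call reveals at most one new coordinate. Then (19) and (20) give $T=\Omega(\sqrt{L/\mu}\log\frac1\varepsilon)$.

Next let $w$ consist of $n$ blocks $w^{(i)}$, and let $f_i(w)=h_{\delta/2}(w^{(i)})+\frac\mu2\|w\|^2$. Assumption 1 holds, and on each block $P$ is the chain with $\gamma=\delta/(2n)$. A call to $f_i$ reveals at most one new coordinate, and it lies in block $i$. By (20) and convexity of the exponential,

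$$\|w-w^*\|^2\ge\tfrac12e^{-2\alpha(\gamma)T/n}\|w^*\|^2 .$$

Hence $T\ge n\ln(1/\varepsilon)/(4\alpha(\gamma))$. The two remaining terms of the bound follow from $\alpha(\gamma)\le2\sqrt{2n\mu/\delta}$ and $\alpha(\gamma)\le2\operatorname{arsinh}\sqrt{2n}=\mathcal O(\log n)$.

(ii) Split $h_{\delta/2}=h^{\rm even}+h^{\rm odd}$ according to the parity of $k$. Give the first half of the order the term $2h^{\rm even}+\frac\mu2\|\cdot\|^2$, and the second half the term $2h^{\rm odd}+\frac\mu2\|\cdot\|^2$. Assumption 1 holds, and $P=h_{\delta/2}+\frac\mu2\|\cdot\|^2$.

Each half of an epoch reveals at most one new coordinate, however many calls are made. By (19) and (20), the method needs $\Omega(\sqrt{\delta/\mu}\log\frac1\varepsilon)$ epochs. $\square$
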